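# Near-Minimax Batch Selection for Generative Design under Arbitrarily Correlated Gaussian Surrogate Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A design campaign ends by sending a small batch of candidates, chosen with an imperfect surrogate, to an expensive assay. We ask how good the best member of that batch can be, and how the batch should be chosen. True utilities are arbitrary, and surrogate errors are Gaussian with an arbitrary known covariance. Let $R(L)$ be the minimax regret of a batch of size $L$, and let $W(L)$ be the smallest maximal Gaussian width of a partition of the candidates into $L$ clusters. We prove that $c_\varepsilon W(\lceil L^{2+\varepsilon}\rceil)\le R(L)\le W(L)$ for every covariance, and that the exponent 2 cannot be lowered. We then give an explicit rule that tests $O(L^{1+\varepsilon}\log L)$ candidates and has regret $O(\varepsilon^{-1/2})R(L)$. No constant depends on the number of candidates, the dimension, or the covariance. The main step is a Sudakov minoration for batches, which we derive from the functional Santaló inequality.

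---

Generative protein models can propose far more sequences than a laboratory can measure. A learned surrogate therefore decides which few are tested, and the campaign succeeds if at least one of them is good.

Fidelity-Concordance Steering (FiCS; Anonymous, 2026) addresses this step. It models surrogate error as a random shift of the training distribution, represents the shift by a resampled ensemble, and selects the top $L$ candidates under a pessimistic score calibrated by sparse oracle feedback. Its largest reported gains occur for small batches. Its theory shows that the selected batch is stable when scores are well separated. It leaves open how good that batch is, and how good any batch could be.

The answer depends on how the errors are correlated. Testing several candidates that share an error gives little protection, and a score computed one candidate at a time cannot detect this redundancy. The ensemble does record it, in the disagreement of its members about *differences* between candidates. We show that these pairwise disagreements determine the attainable regret, up to a polynomial change in batch size.

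We prove four results.

1. For every covariance, the minimax batch regret lies between two clustered Gaussian widths. Testing the top candidate in each of $L^{2+\varepsilon}$ farthest-point clusters matches every rule that tests $L$ candidates, up to a constant factor.
2. Adding a pessimistic penalty and a covering program reduces the batch to $O(L^{1+\varepsilon}\log L)$.
3. Sudakov's lower bound survives a batch: $M$ well-separated candidates force a constant fraction of the Sudakov regret until about $\sqrt M$ of them are tested.
4. The exponent 2 in the first result is sharp, and top-$L$ selection by a fixed penalized score has no comparable guarantee.

# 1. Background

**Setup and Notation.** Let $\mathcal X$ be a pool of $N$ candidates with an unknown, unrestricted utility $\mu:\mathcal X\to\mathbb R$. We observe surrogate scores

$$Y(x)=\mu(x)+Z(x),\qquad Z(x)=\langle t_x,g\rangle .$$

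Here $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$, and the vectors $t_x$ are known. Every centered Gaussian error has this form. The model idealizes random distribution shift, under which estimation errors are asymptotically Gaussian with covariance proportional to their sampling covariance (Jeong & Rothenhäusler, 2025).

A *batch rule* maps $Y$, possibly at random, to a nonempty set $A\subseteq\mathcal X$. The oracle evaluates $A$ and its best member is kept. The minimax regret with $L$ tests is

$$R(L)=\inf_{\text{rules with }|A|\le L}\ \sup_{\mu}\ \mathbb E\Big[\max_{\mathcal X}\mu-\max_{A}\mu\Big].$$

The *disagreement distance* $d(x,x')=\|t_x-t_{x'}\|$ is the standard deviation of $Z(x)-Z(x')$. A set is $\rho$*-separated* if its pairwise distances are at least $\rho$. The *width* of $S\subseteq\mathcal X$ is $w(S)=\mathbb E\max_S Z$, and

$$W(M)=\min_{\text{partitions of }\mathcal X\text{ into at most }M\text{ cells}}\ \max_{\text{cells }S}\ w(S).$$

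Logarithms are natural. The letters $c$ and $C$ denote positive universal constants.

## 1.1. Related Work

Classical selection theory treats independent or symmetric errors (Bahadur & Goodman, 1952; Gupta, 1965). For a single offline choice, Xiao et al. (2021) give minimax bounds with independent errors. With linear rewards and a fixed design, the Gaussian width governs a single choice (Maiti et al., 2026), and the Gaussian-prior argument in Lemma A.2 follows that line. Batch Bayesian optimization (Ginsbourger et al., 2010; Desautels et al., 2014) and batch active search (Jiang et al., 2018) exploit correlations under a prior or a smoothness assumption on the utility. We know of no earlier result that bounds $R(L)$ from both sides for all covariances and all $L$ with dimension-free constants.

The exponent 2 is familiar in fixed dimension. It appears in polytope approximation (Dudley, 1974), where Arya et al. (2012) used volume products of polar bodies, and as a factor $1/2$ in the convergence rate of entropic transport (Carlier et al., 2023). Our dimension-free version rests on the inverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012). De et al. (2024) use clustering to sparsify Gaussian suprema, which is related to our easier upper bound.

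The algorithm combines three standard tools: farthest-point traversal (Gonzalez, 1985), semi-discrete transport (Aurenhammer et al., 1998), and rounding of a facility-location relaxation (Lin & Vitter, 1992). Lemma A.3 is a change-of-measure argument of the kind used for fractional covering numbers by Chen et al. (2024).

## 1.2. Two Sources of Batch Regret

**Many small errors.** A group of nearby candidates can have large width because its errors point in many directions. A batch of size $L$ recovers at most about $\sqrt{\log L}$ times the diameter of the group, and the rest is unavoidable.

**A few large errors.** Well-separated candidates compete for places in the batch. Their distances may span arbitrarily many scales, and a batch can exploit all of these scales at once. The main difficulty is to bound this advantage without paying for each scale separately.

# 2. Cluster, Penalize, Cover

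The rule takes a target batch size $L\ge2$ and an overhead $\kappa\in[2,L]$. It has three stages.

## 2.1. Clustering by Disagreement

Start with any candidate as a center, and repeatedly add a candidate farthest from the current centers. Stop at $M$ centers, or earlier if every candidate is at distance zero from a center. Assigning candidates to their nearest centers gives the *farthest-point partition* of order $M$.

Let $\rho$ be the largest distance from a candidate to its center. Every cell has diameter at most $2\rho$. If $\rho>0$, the centers and one farthest candidate form a $\rho$-separated set of size $M+1$.

The *nominee* of a cell is its highest-scoring member. Stage 1 uses the partition of order $L^3$. Write $S_1,\dots,S_M$ for its cells, where $M\le L^3$. Write $x_j$ for the nominee of $S_j$ and $v_j$ for the vector $t_x$ of its center.

## 2.2. A Balancing Penalty

Choose $\psi\in\mathbb R^M$ so that every center wins reasonably often under pure noise:

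$$\gamma(K_j)\ge\frac1{2M},\qquad K_j=\{g:\langle v_j,g\rangle-\psi_j\ge\langle v_i,g\rangle-\psi_i\ \text{ for all }i\}.\tag{1}$$

Such a penalty always exists (Lemma A.5). Set $m_j=Y(x_j)-\psi_j$.

The error $g$ can have norm of order $\sqrt n$. After this penalty, it is enough to guard against perturbations of norm $r=9\sqrt{\log L}$.

## 2.3. Covering the Plausible Winners

Define

$$G_{ji}(u)=m_j-m_i+\langle v_j-v_i,u\rangle,\qquad U_j=\{u:\|u\|\le r,\ G_{ji}(u)\ge0\text{ for all }i\}.$$

Thus $U_j$ contains the perturbations under which cell $j$ wins. Over probability vectors $\pi,q_1,\dots,q_M$ on the cells, solve

$$\min h\quad\text{subject to}\quad q_{ji}\le4\kappa L\,\pi_i,\qquad\sum_iq_{ji}G_{ji}(u)\le h\quad\text{for all }i,j\text{ and }u\in U_j.\tag{2}$$

This convex program has $O(L^6)$ variables, regardless of $N$. Checking a constraint means maximizing a linear function over the intersection of a ball and a polyhedron.

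**Algorithm 1: Cluster, Penalize, Cover**

**Input:** scores $Y$, vectors $(t_x)$, target size $L$, overhead $\kappa$.

1. Form the farthest-point partition of order $L^3$ and find its nominees.
2. Choose $\psi$ satisfying (1).
3. Solve (2), and draw $\lceil80\kappa L\log L\rceil$ cells independently from $\pi$.

**Output:** the nominees of the drawn cells, together with all nominees of the farthest-point partition of order $12L$.

The second group of nominees limits the loss on a rare failure event.

# 3. Theoretical Analysis

The first result describes the minimax regret for every covariance. It concerns the simple rule that tests one nominee per cluster. All proofs are in Appendix A.

**Theorem 3.1** (Minimax batch regret)**.** *Let $\varepsilon\in(0,1]$ and $C_\varepsilon=C\varepsilon^{-2}\sqrt{\log(2/\varepsilon)}$. For every covariance and every $L\ge1$,*

$$C_\varepsilon^{-1}\,W(\lceil L^{2+\varepsilon}\rceil)\ \le\ R(L)\ \le\ W(L).$$

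*Moreover, for $M\ge L^{2+\varepsilon}$, every cell of the farthest-point partition of order $M$ has width at most $C_\varepsilon R(L)$. Testing its nominees has expected regret at most $C_\varepsilon R(L)$ for every $\mu$.*

This rule is unchanged when the covariance is rescaled, so it does not need the strength of the shift. It can be run with $O(\log N)$ ensemble members (Remark A.6). The remaining two stages remove almost all of its quadratic overhead.

**Theorem 3.2** (Near-minimax selection)**.** *For every covariance, every $L\ge2$ and every $\kappa\in[2,L]$, Algorithm 1 tests at most $100\kappa L\log L$ candidates and satisfies*

$$\sup_\mu\mathbb E\Big[\max_{\mathcal X}\mu-\max_A\mu\Big]\le C\sqrt{\frac{\log L}{\log\kappa}}\ R(L).$$

With $\kappa=\max\{2,L^\varepsilon\}$ for $\varepsilon\in(0,1]$, the batch has size $O(L^{1+\varepsilon}\log L)$ and the regret is $O(\varepsilon^{-1/2})R(L)$. With $\kappa=2$, the batch has size $O(L\log L)$ and the regret is $O(\sqrt{\log L})R(L)$.

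Both theorems depend on the following lower bound. It places no restriction on the diameter of the separated set.

**Theorem 3.3** (Sudakov minoration for batches)**.** *If $\mathcal X$ contains a $\rho$-separated set of size $M\ge\max\{2,L^{2+\varepsilon}\}$, then*

$$R(L)\ge C_\varepsilon^{-1}\rho\sqrt{\log M}.$$

Its proof compares two sources of information about a softmax choice: the Gaussian vector that drives the choice, and a noisy observation of the chosen point.

**Theorem 3.4** (Information comparison)**.** *Let $t_1,\dots,t_M\in\mathbb R^n$, $m\in\mathbb R^M$ and $\tau>0$. Draw $\theta\sim\gamma$, and then draw $J$ with*

$$\mathbb P(J=j\mid\theta)=p_j(\theta)\ \propto\ \exp\{(m_j+\langle t_j,\theta\rangle)/\tau\}.$$

*If $\xi\sim\gamma$ is independent of $(\theta,J)$, the mutual informations satisfy*

$$I(J;\,t_J+\tau\xi)\le2\,I(J;\theta).$$

The lower bound also limits adaptive calibration. With a fixed feasibility threshold, FiCS uses its $b$ oracle calls only through $b$ binary outcomes.

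**Corollary 3.5** (Binary oracle feedback)**.** *A procedure that observes $Y$, asks $b$ adaptive yes-or-no questions about $\mu$, and then names $L$ candidates has worst-case regret at least $R(2^bL)\ge c\,W(8^bL^3)$.*

# 4. Examples

Proofs for this section are in Appendix B.

**Top-$L$ selection can waste the batch.** Take two groups of $N/2$ candidates. Each group shares one standard normal error, and the two errors are independent. Then $R(2)=0$. For every fixed penalty $p$ and every $L\le N/2$, however, the top $L$ candidates under $Y-p$ have worst-case regret at least $0.23$. This includes fixed disagreement and base-support penalties.

**Both ends of Theorem 3.1 occur.** For independent standard normal errors and $N\ge25L$,

$$R(L)\asymp W(L)\asymp\sqrt{\log(N/L)}.$$

For $\mathcal X=\{1,\dots,L^2\}$ with $L\ge2$ and $Z(x)=xg$, where $g$ is scalar,

$$R(L)\le C\sqrt{\log L},\qquad W(M)\ge\frac{L^2/M-1}{\sqrt{2\pi}}.$$

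So $2+\varepsilon$ cannot be replaced by any exponent below 2.

**A scaling law.** Let $P(\rho)$ be the largest size of a $\rho$-separated set, and let $0<\alpha<2$. Suppose that $\log P(\rho)\le\rho^{-\alpha}$ for all $\rho>0$, and that $\log P(\rho)\ge c_0\rho^{-\alpha}$ for $\rho_0\le\rho\le1$, where $c_0,\rho_0\in(0,1]$. Then

$$R(L)\asymp(\log L)^{1/2-1/\alpha}$$

whenever $L\ge2$ and $3\log L\le c_0\rho_0^{-\alpha}$, with constants depending only on $\alpha$ and $c_0$. In this regime, regret falls only as a power of $\log L$, however the batch is chosen.

# 5. Discussion

The value of a validation batch is governed by the geometry of the surrogate's errors. Clustering by disagreement captures that value up to a nearly quadratic change in batch size. A balancing penalty and a covering program reduce the change to nearly linear.

The results assume centered Gaussian errors and take the worst case over unrestricted utilities. They do not cover a bias shared by the whole ensemble, or protocols that use real-valued batch results to choose an untested design. The constants have not been optimized. We do not know whether an efficient rule can achieve regret $O(R(L))$ with $O(L)$ tests.

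## Impact Statement

This work is theoretical. It may help laboratories allocate measurements, and it introduces no new generative capability.

# A. Theoretical Results and Proofs

We use four known facts.

* **(F1) Gaussian concentration.** If $F_1,\dots,F_k$ are $\sigma$-Lipschitz functions of $g$, then $\operatorname{Var}F_i\le\sigma^2$ and $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\sigma\sqrt{2\log k}$.
* **(F2) Distance to a set** (Maurey, 1991). For a closed set $K$, $\gamma(K)\,\mathbb P(\operatorname{dist}(g,K)>r)\le e^{-r^2/4}$.
* **(F3) Hypercontractivity** (Nelson, 1973). Let $\theta,\theta'$ be jointly Gaussian standard vectors with cross-covariance $sI$, and let $T_sf(\theta')=\mathbb E[f(\theta)\mid\theta']$. If $1<p\le q$ and $s^2\le(p-1)/(q-1)$, then $\|T_sf\|_{L^q(\gamma)}\le\|f\|_{L^p(\gamma)}$.
* **(F4) Functional Santaló inequality** (Artstein-Avidan et al., 2004). If $e^{-\phi}$ is a log-concave probability density on $\mathbb R^n$ with mean zero, its Legendre transform $\phi^*$ satisfies $\int e^{-\phi^*}\le(2\pi)^n$.

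We write $H$ for both discrete and differential entropy.

## A.1. The Information Comparison

*Proof of Theorem 3.4.* We first recall the inverse logarithmic Sobolev inequality, with the short proof of Caglar et al. (2016). Let $X$ have density $e^{-\phi}$, where $\phi$ is smooth and its Hessian is bounded and at least $I$. Then

$$\mathbb E\log\det\nabla^2\phi(X)\le n\log(2\pi e)-2H(X).\tag{3}$$

Both sides are translation invariant, so assume $\mathbb EX=0$. The map $\nabla\phi$ is a diffeomorphism, and $\phi^*(\nabla\phi(x))=\langle x,\nabla\phi(x)\rangle-\phi(x)$. By (F4) and a change of variables,

$$(2\pi)^n\ge\mathbb E\Big[e^{2\phi(X)-\langle X,\nabla\phi(X)\rangle}\det\nabla^2\phi(X)\Big].$$

We have $\mathbb E\phi(X)=H(X)$, and integration by parts gives $\mathbb E\langle X,\nabla\phi(X)\rangle=n$. Jensen's inequality yields (3).

Given $J=j$, the density of $\theta$ is $e^{-\phi_j}$, where

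$$\phi_j(\theta)=\tfrac12\|\theta\|^2+\log\sum_ie^{(m_i+\langle t_i,\theta\rangle)/\tau}-\langle t_j,\theta\rangle/\tau+\text{const}.$$

Its Hessian is $I+\tau^{-2}\Gamma(\theta)$, where $\Gamma(\theta)=\operatorname{Cov}(t_J\mid\theta)$. This matrix is bounded and does not depend on $j$. Apply (3) to each conditional law and average over $J$. Since $2H(\theta)=n\log(2\pi e)$,

$$\mathbb E\log\det\big(I+\tau^{-2}\Gamma(\theta)\big)\le2H(\theta)-2H(\theta\mid J)=2I(J;\theta).$$

Let $V=t_J+\tau\xi$. Gaussians maximize entropy for a given covariance, so

$$I(J;V\mid\theta)=H(V\mid\theta)-H(\tau\xi)\le\tfrac12\mathbb E\log\det\big(I+\tau^{-2}\Gamma(\theta)\big)\le I(J;\theta).$$

Finally, $I(J;V)\le I(J;\theta)+I(J;V\mid\theta)\le2I(J;\theta)$. □

## A.2. Lower Bounds on Batch Regret

**Lemma A.1** (Gaussian priors on a subset)**.** *Let $\emptyset\ne S\subseteq\mathcal X$, $m\in\mathbb R^S$ and $a>0$. Let $\theta\sim\gamma$ be independent of $g$, and set $\mu(x)=m(x)+a\langle t_x,\theta\rangle$ on $S$. Then*

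$$R(L)\ge\inf_A\mathbb E\Big[\max_S\mu-\max_A\mu\Big].$$

*The infimum is over nonempty $A\subseteq S$ with $|A|\le L$ that depend only on $a\theta+g$ and independent randomness.*

*Proof.* Extend $\mu$ by setting $m=-T$ outside $S$. Then $Y$ is a function of $a\theta+g$. Given any batch rule, replace its choices outside $S$ by a fixed $x_0\in S$. This lowers the expected best utility by at most $\mathbb E(\max_{\mathcal X\setminus S}\mu-\mu(x_0))_+$, which tends to zero as $T\to\infty$. Worst-case regret is at least average regret under the prior. □

*Proof of Theorem 3.3.* Assume $\rho>0$ and label the separated candidates $1,\dots,M$. Set

$$\eta=\frac\varepsilon{36},\qquad s=\frac\varepsilon{48},\qquad a=\frac s{\sqrt{1-s^2}},\qquad\tau=\frac\rho{\sqrt{8\log(M/\eta)}}.$$

*Step 1: the prior.* The function

$$m\mapsto\tau\,\mathbb E\log\sum_je^{(m_j+\langle t_j,\theta\rangle)/\tau}-\frac1M\sum_jm_j$$

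is smooth and invariant under common shifts. It is at least $\max_jm_j-\frac1M\sum_jm_j$, so it has a minimizer. There $\mathbb Ep_j(\theta)=1/M$ for all $j$, and the variable $J$ of Theorem 3.4 is uniform.

Put $f_j=Mp_j$, so that $0<f_j\le M$ and $\mathbb Ef_j=1$. Use the prior $\mu(j)=a(m_j+\langle t_j,\theta\rangle)$. Up to a term common to all $j$, we have $\mu(j)=a\tau\log f_j(\theta)$.

*Step 2: the best candidate.* Let $\ell_j$ be the density of $t_j+\tau\xi$, and let $V=t_J+\tau\xi$. Since $\int\sqrt{\ell_i\ell_j}=e^{-\|t_i-t_j\|^2/(8\tau^2)}$, Jensen's inequality gives

$$H(J\mid V)=\mathbb E\log\sum_i\frac{\ell_i(V)}{\ell_J(V)}\le2\log\mathbb E\sum_i\sqrt{\frac{\ell_i(V)}{\ell_J(V)}}\le2\log\big(1+Me^{-\rho^2/(8\tau^2)}\big)\le2\eta.$$

As $M\ge2$, this gives $I(J;V)\ge(1-3\eta)\log M$. By Theorem 3.4,

$$\mathbb E\max_j\log f_j(\theta)\ge\mathbb E\log f_J(\theta)=I(J;\theta)\ge\tfrac12(1-3\eta)\log M.\tag{4}$$

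*Step 3: the batch.* A batch $A$ as in Lemma A.1 depends on $\theta$ only through $\theta'=(a\theta+g)/\sqrt{1+a^2}$. This vector has cross-covariance $sI$ with $\theta$. Conditional Jensen gives

$$\mathbb E\max_{j\in A}\log f_j(\theta)\le\mathbb E\log\sum_{j\in A}T_sf_j(\theta')\le\log L+\mathbb E\log\max_jT_sf_j(\theta').$$

Apply (F3) with $p=1+s$ and $q=1+1/s$. Then $\|T_sf_j\|_q\le\|f_j\|_p\le M^{1-1/p}$, so

$$\mathbb E\log\max_jT_sf_j\le\frac1q\log\sum_j\|T_sf_j\|_q^q\le\Big(\frac1q+1-\frac1p\Big)\log M\le2s\log M.\tag{5}$$

*Step 4: conclusion.* We have $\log L\le(\log M)/(2+\varepsilon)$ and $\frac12-\frac1{2+\varepsilon}\ge\frac\varepsilon6$. Lemma A.1, (4) and (5) give

$$R(L)\ge a\tau\Big(\frac\varepsilon6-\frac{3\eta}2-2s\Big)\log M\ge\frac{\varepsilon^2}{576}\cdot\frac{\rho\log M}{\sqrt{8\log(36M/\varepsilon)}}.$$

The claim follows from $\log(36M/\varepsilon)\le C\log(2/\varepsilon)\log M$. □

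**Lemma A.2** (Width of a small set)**.** *If $S\subseteq\mathcal X$ is nonempty with diameter $\Delta$, then $w(S)\le4R(L)+4\Delta\sqrt{\log L}$.*

*Proof.* Use Lemma A.1 with $m=0$ and $a=1$, so that $\mathbb E\max_S\mu=w(S)$. Write $\theta=\frac{\theta+g}2+\frac{\theta-g}2$. The two summands are independent with law $N(0,I/2)$, and the batch is independent of the second. By (F1), applied after subtracting a fixed $t_{x_0}$ with $x_0\in S$,

$$\mathbb E\max_A\mu\le w(S)/\sqrt2+\Delta\sqrt{\log L}.$$

Thus $(1-2^{-1/2})w(S)\le R(L)+\Delta\sqrt{\log L}$. □

*Proof of Theorem 3.1.* Fix a partition and a utility $\mu$. Let $x^*$ maximize $\mu$, let $S$ be its cell, and let $\hat x$ be the nominee of $S$. Since $Y(\hat x)\ge Y(x^*)$,

$$\mu(x^*)-\mu(\hat x)\le\max_SZ-Z(x^*).\tag{6}$$

The right side has mean $w(S)$. This proves $R(L)\le W(L)$.

Now take the farthest-point partition of order $M\ge L^{2+\varepsilon}$, with radius $\rho$. If $\rho>0$, Theorem 3.3 applies to its $M+1$ separated points. In either case,

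$$\rho\sqrt{\log(M+1)}\le C_\varepsilon R(L).\tag{7}$$

By Lemma A.2, every cell has width at most $4R(L)+8\rho\sqrt{\log L}\le(4+8C_\varepsilon)R(L)$. Enlarging the universal constant and using (6) gives the remaining claims. □

*Proof of Corollary 3.5.* Fix the internal randomness of the procedure and run it on all $2^b$ answer strings. The union of the outputs is a batch of size at most $2^bL$ that uses no feedback and contains the actual output. Apply Theorem 3.1 with $\varepsilon=1$. □

## A.3. Analysis of Algorithm 1

**Lemma A.3** (Fractional covers)**.** *Let $\emptyset\ne S\subseteq\mathcal X$, $m\in\mathbb R^S$, $r>0$, $\kappa>1$ and $h>2rR(L)/\sqrt{\log\kappa}$. Let $\mathcal N(u)$ be the set of $x\in S$ at which $m(x)+\langle t_x,u\rangle$ is within $h$ of its maximum over $S$. There is a probability vector $\pi$ on $S$ with*

$$\pi(\mathcal N(u))\ge\frac1{4\kappa L}\qquad\text{for all }\|u\|\le r.$$

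*Proof.* Let $\sigma=r/\sqrt{\log\kappa}$. Choose a rule $A$ of size at most $L$ with worst-case regret at most $h/(2\sigma)$. Set $m=-T$ outside $S$, and let $\mu_u(x)=(m(x)+\langle t_x,u\rangle)/\sigma$. Take $T$ so large that every candidate outside $S$ is more than $h/\sigma$ below the maximum of $\mu_u$, for all $\|u\|\le r$.

Let $E_u$ be the event that $A$ meets $\mathcal N(u)$. Markov's inequality gives $\mathbb P_{\mu_u}(E_u)\ge1/2$. Passing from $\mu_0$ to $\mu_u$ shifts $g$ by $u/\sigma$, and the likelihood ratio of this shift has second moment $e^{\|u/\sigma\|^2}\le\kappa$. By Cauchy–Schwarz, $\mathbb P_{\mu_0}(E_u)\ge1/(4\kappa)$.

The numbers $\mathbb P_{\mu_0}(x\in A)/L$ sum to at most one over $x\in S$. Any probability vector that dominates them has the required property. □

**Lemma A.4** (A crude separation bound)**.** *If $k=12L$ candidates are $\rho$-separated, then $\rho\le8k^{7/2}R(L)$.*

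*Proof.* Assume $\rho>0$, and let $\zeta$ be standard Gaussian in the span of their vectors. Each pair has $|\langle t_i-t_j,\zeta\rangle|<\rho/k^2$ with probability below $k^{-2}$. Also $\|\zeta\|>2\sqrt k$ with probability at most $1/4$. Hence some unit vector $\omega$ has projections $s_i=\langle t_i,\omega\rangle$ that, after relabeling, satisfy $s_{i+1}-s_i\ge\delta:=\rho/(2k^{5/2})$.

Set $m_1=0$ and $m_{i+1}=m_i-(i+\frac12)(s_{i+1}-s_i)/k$. At $u=(j/k)\omega$, the increment of $m_i+\langle t_i,u\rangle$ from $i$ to $i+1$ is $(j-i-\frac12)(s_{i+1}-s_i)/k$. So candidate $j$ wins by at least $\delta/(2k)$.

Suppose $\delta/(2k)>2R(L)$. Lemma A.3, with $r=1$, $\kappa=e$ and $h$ between these two numbers, gives $\pi_j\ge1/(4eL)$ for all $j$. This is impossible because $12>4e$. □

**Lemma A.5** (Balancing penalty)**.** *For distinct $v_1,\dots,v_M$, some $\psi$ has $\gamma(K_j)=1/M$ for all $j$.*

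*Proof.* The convex function $\psi\mapsto\mathbb E\max_j(\langle v_j,g\rangle-\psi_j)+\frac1M\sum_j\psi_j$ is invariant under common shifts. It is at least $\frac1M\sum_j\psi_j-\min_j\psi_j$, so it has a minimizer. Ties have probability zero, so its partial derivatives are $1/M-\gamma(K_j)$. □

*Proof of Theorem 3.2.* The batch has at most $80\kappa L\log L+1+12L\le100\kappa L\log L$ members. Let $B=4\kappa L$, and let $(h,\pi,q)$ solve (2).

*Step 1: the value of the program.* Fix $Y$ and any $h'>2rR(L)/\sqrt{\log\kappa}$. Apply Lemma A.3 to the centers, with offsets $m_j$ and tolerance $h'$, to obtain $\pi'$. For each $u\in U_j$, the probability vector $q'=\pi'(\cdot\mid\mathcal N(u))$ satisfies $q'\le B\pi'$ and $\sum_iq'_iG_{ji}(u)\le h'$.

This sum is affine in each of $q'$ and $u$, and both range over compact convex sets. By the minimax theorem, a single probability vector $q'_j\le B\pi'$ works for all $u\in U_j$. If $U_j$ is empty, take $q'_j=\pi'$. Therefore, for every $Y$,

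$$0\le h\le18\sqrt{\log L/\log\kappa}\;R(L).\tag{8}$$

*Step 2: a short perturbation makes the best cell win.* Let $E$ be the event that $\operatorname{dist}(g,K_j)\le r$ for all $j$. By (1) and (F2),

$$\mathbb P(E^c)\le2M^2e^{-r^2/4}\le L^{-10}.$$

Define $\nu_i=Y(x_i)-\langle v_i,g\rangle$, and let $j$ maximize $\nu$. On $E$, choose $u$ with $\|u\|\le r$ and $g+u\in K_j$. Then

$$m_i+\langle v_i,u\rangle=\nu_i+\big(\langle v_i,g+u\rangle-\psi_i\big).$$

Both terms on the right are maximized at $i=j$. Hence $u\in U_j$, and $G_{ji}(u)\ge\nu_j-\nu_i\ge0$ for all $i$.

*Step 3: rounding.* On $E$, Step 2 and (2) give $\sum_iq_{ji}(\nu_j-\nu_i)\le h$. The set $\{i:\nu_i\ge\nu_j-2h\}$ therefore has $q_j$-mass at least $1/2$, and so $\pi$-mass at least $1/(2B)$. There are at least $20B\log L$ draws. Given $g$, they all miss this set with probability at most $L^{-10}$.

Call the run *successful* if $E$ holds and some draw hits the set. The failure probability is at most $2L^{-10}$.

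*Step 4: successful runs.* Let $D=\max_i\max_{x\in S_i}|\langle t_x-v_i,g\rangle|$. Since $\nu_i=\max_{x\in S_i}(\mu(x)+\langle t_x-v_i,g\rangle)$, with the maximum attained at $x_i$, we have

$$\mu(x_i)\ge\nu_i-D,\qquad\nu_j\ge\max_{\mathcal X}\mu-D.$$

A successful run thus has regret at most $2h+2D$.

Let $\rho$ be the radius of the Stage 1 partition. Then $D$ is the maximum of $2M$ functions of $g$ that are $\rho$-Lipschitz and have means $w(S_i)$. By (F1), Theorem 3.1 and (7), the last two with $\varepsilon=1$,

$$\mathbb ED\le\max_iw(S_i)+\rho\sqrt{2\log(2L^3)}\le CR(L).\tag{9}$$

*Step 5: failed runs.* Let $\rho'$ be the radius of the partition of order $12L$, and let $S'$ be its cell containing a fixed maximizer $x^*$ of $\mu$. By (6), the regret never exceeds $F=\max_{S'}Z-Z(x^*)$.

Lemma A.4 gives $\rho'\le CL^{7/2}R(L)$. By (F1) and Lemma A.2,

$$\|F\|_2\le w(S')+2\rho'\le CL^4R(L).$$

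By Cauchy–Schwarz, failed runs contribute at most $\sqrt2L^{-5}\|F\|_2\le CR(L)$. Together with (8) and (9), this proves the theorem. □

*Remark* A.6 (Finite ensembles). Suppose $K\ge C\log(N/\delta)$ ensemble residuals are independent copies of $Z$, and are independent of $Y$. Let $\hat d(x,x')$ be the root mean square of their differences between $x$ and $x'$. Chi-squared concentration and a union bound give $d/2\le\hat d\le2d$ with probability at least $1-\delta$.

On this event, a traversal under $\hat d$ with radius $\hat\rho$ has true separation at least $\hat\rho/2$ and true cell diameters at most $4\hat\rho$. The proof of Theorem 3.1 then applies with a constant four times larger. Rescaling all residuals by a common factor leaves the traversal unchanged.

# B. Proofs for the Examples

**Top-$L$ selection.** Each group has width zero, so $R(2)\le W(2)=0$. Number the groups so that $p$ attains its maximum in group 1. Let $\mu=p+1$ on group 1 and $\mu=p$ on group 2. When the group errors satisfy $Z_2>Z_1+1$, the whole batch lies in group 2 and the regret is at least 1. This event has probability greater than $0.23$.

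**Independent errors.** A balanced partition and (F1) give $W(L)\le\sqrt{2\log\lceil N/L\rceil}$. For the lower bound, take $m=0$, $\kappa=N/(5L)$ and $r=\sqrt{\log\kappa}$. At $u=rt_x$, candidate $x$ wins by $r$. If $r>2R(L)$, Lemma A.3 gives $\pi_x\ge5/(4N)$ for every $x$, which is impossible. So $R(L)\ge\frac12\sqrt{\log(N/(5L))}$.

**Rank-one errors.** Let $N=L^2$. Any partition into $M$ cells has a cell of diameter at least $N/M-1$. The width of a cell is its diameter divided by $\sqrt{2\pi}$, which gives the bound on $W(M)$.

For the bound on $R(L)$, let $x(s)$ be the smallest maximizer of $Y(x)-sx$. It is nonincreasing in $s$, and $x(g)$ maximizes $\mu$. Optimality of $x(s)$ gives

$$\mu(x(g))-\mu(x(s))\le|g-s|\,|x(g)-x(s)|.$$

Put $r=2\sqrt{\log L}$ and $k=\lfloor L/2\rfloor$. Divide $[-r,r]\times[1,N]$ into a uniform $k\times k$ grid. The monotone graph of $x(\cdot)$ meets at most $2k-1$ boxes. Test $x(s)$ for one point of the graph in each such box.

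The regret is at most $2rN/k^2$ when $|g|\le r$, and at most $2N|g|$ otherwise. Since $\mathbb E[|g|\mathbf 1\{|g|>r\}]\le L^{-2}$, we obtain $R(L)\le C\sqrt{\log L}$.

**Scaling law.** At $\rho=(c_0/(3\log L))^{1/\alpha}\in[\rho_0,1]$ we have $P(\rho)\ge L^3$. Theorem 3.3 with $\varepsilon=1$ gives the lower bound.

The farthest-point partition of order $L$ has radius $\rho'\le(\log L)^{-1/\alpha}$. Dudley's entropy bound, $w(S)\le C\int_0^{\operatorname{diam}S}\sqrt{\log P(s)}\,ds$, shows that each of its cells has width at most

$$C\int_0^{2\rho'}s^{-\alpha/2}\,ds\le\frac{C}{2-\alpha}(\log L)^{1/2-1/\alpha}.$$

The upper bound follows from $R(L)\le W(L)$. □
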